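# Stratified Cross-Fitting in Double Machine Learning: Leakage, Minimax Rates, and the Number of Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how finely cross-fitting folds can be stratified when estimating an overlap-weighted difference-in-differences effect. Suppose outcomes are bounded, residual treatment variance is bounded below, and black-box propensity and outcome fits have $L^2$ errors at most $\epsilon_p$ and $\epsilon_\ell$. With $N$ units and $S\le N$ strata, consider the rate
$$N^{-1/2}+\epsilon_p(\epsilon_p+\epsilon_\ell)+\min\{\epsilon_p,\ (\epsilon_p+\epsilon_\ell)\sqrt{S/N}\}.$$
It is attainable under every stratified allocation. We prove that no estimator using the data and the fits, without refitting, improves on it in three cases: any stratified allocation with $S\le\sqrt N$; round-robin allocation with at least three folds; and balanced random allocation with $\epsilon_\ell\le\sqrt{S/N}$. Hence the usual product-rate condition guarantees root-$N$ estimation if and only if the number of strata is bounded. For a fixed population and balanced random allocation of strata that are not too small, we also derive the worst-case bias of the standard estimator. Ordinary cell means attain its order.

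## 1 Introduction

Habibnia, Maasoumi and Shah (2026), hereafter HMS, study the 2018 US banking reform by double machine learning (DML). Their sample has 91 banks, of which 20 are treated, so they give each cross-fitting fold the same share of treated banks. They prove that this preserves the limit theory of Chernozhukov et al. (2018). Their theorem permits two strata, the treatment groups, and expressly leaves out strata formed from outcomes or other covariates. We ask how far this restriction can be relaxed, for their estimator or for any other.

Cross-fitting relies on the training sample being uninformative about held-out sampling error. Stratification weakens this property. A learner that sees the training count of a stratum also knows its held-out count, up to rounding. We call this information *leakage*.

We obtain three results. First, we give an explicit index of leakage for any stratification variable. It determines the worst-case bias of the HMS estimator, including its constant. The number of strata on the conditioning covariates alone is irrelevant, but crossing those strata with treatment can invalidate inference. In an example with ordinary cell means, coverage tends to zero although the HMS rate conditions hold.

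Second, and principally, we show that the loss cannot be repaired after fitting. We derive the minimax rate in the abstract, under the restrictions stated there. The estimator may use every record, the fold assignment and all fitted functions. It may compare the fits from different folds and evaluate them anywhere.

Third, we determine the admissible number of strata. Any fixed number is harmless. If the number diverges, however slowly, there are nuisance rates satisfying the HMS conditions under which no such estimator is uniformly root-$N$ consistent.

The closest lower bounds are those of Balakrishnan, Kennedy and Wasserman (2023), who introduced the structure-agnostic framework, and Jin and Syrgkanis (2025). They treat the fits as independent of the estimation sample and obtain product and squared-error terms. The first two terms of our rate are of that known form; the third is new to our knowledge. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain sharper rates when the learner's function class and its complexity are available, which is a different information set.

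Other work on folds concerns correlated units (Balkus, Laith and Hejazi, 2026) or variance reduction (Gradina, 2026). Aradillas Fernandez et al. (2026, Appendix G) bound a remainder of similar shape to ours that arises from pooled model aggregation. The bias in our example is the own-observation bias discussed by Newey and Robins (2018), restored by stratification. Our proofs use the two-prior method (Tsybakov, 2009), and one case uses moment matching for Poisson counts, as in Wu and Yang (2016).

Section 2 defines the estimator and the allocations. Section 3 analyses the HMS estimator, Section 4 gives the minimax results, and Section 5 concludes. All proofs are in the Supplement.

## 2 The overlap estimator and stratified folds

### 2.1 Prior analysis of the estimator

For each bank, $H$ is the change in its average outcome, $G\in\{0,1\}$ is its group, and $Z$ contains the conditioning covariates. Put $p(Z)=\mathbb E[G\mid Z]$, $\ell(Z)=\mathbb E[H\mid Z]$ and
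$$V=G-p(Z),\qquad J=\mathbb E V^2,\qquad \tau=\mathbb E[V\{H-\ell(Z)\}]/J .\tag{1}$$
Under the causal assumptions of HMS, $\tau$ is the overlap-weighted treatment effect. We study it as a statistical target.

Fix $K\ge2$ folds. Let $\hat p_k\in[0,1]$ and $\hat\ell_k$ be fitted outside fold $k$, and let $k(i)$ be the fold of bank $i$. The HMS estimator is
$$\hat\tau=\frac{\sum_i v_i\{H_i-\hat\ell_{k(i)}(Z_i)\}}{\sum_i v_i^2},\qquad v_i=G_i-\hat p_{k(i)}(Z_i).\tag{2}$$
Norms and inner products are those of $L^2$ under the population law. Write $r_p=\max_k\|\hat p_k-p\|$ and $r_\ell=\max_k\|\hat\ell_k-\ell\|$. Theorem S1 of HMS assumes
$$r_p+r_\ell=o_p(1),\qquad r_p(r_p+r_\ell)=o_p(N^{-1/2}).\tag{3}$$
For folds stratified on $G$, it concludes that
$$\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_i\varphi_i+o_p(1),\qquad \varphi=V\{H-\ell(Z)-\tau V\}/J.\tag{4}$$

### 2.2 Allocations and learners

We maintain the following assumptions throughout.

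**Assumption 1 (Sampling).** The records $(H_i,G_i,Z_i,L_i)$, $i\le N$, are i.i.d. The label $L\in\{1,\dots,S\}$ is any observed characteristic of the bank.

Let $\pi_s=\Pr(L=s)$. Let $N_s$ count the banks in stratum $s$, and $n_{sk}$ those among them in fold $k$.

**Assumption 2 (Stratified allocation).** The folds depend only on the labels and on independent randomisation, and $|n_{sk}-N_s/K|\le b_0$ for a fixed constant $b_0$.

With $L=G$ this is scheme (b) of HMS. Two allocations receive separate attention.

- *Balanced random allocation* treats the strata independently. In each, it draws uniformly among assignments whose $K$ counts differ by at most one.
- *Cyclic allocation* lists the banks by label, in random order within a stratum. It then deals the list to folds $1,\dots,K$ in turn.

**Assumption 3 (Training-only fitting).** Learner $k$ maps the unordered records outside fold $k$, and an independent seed, to $(\hat p_k,\hat\ell_k)$.

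As in HMS, learners are otherwise restricted only through their errors. The rule may therefore be tailored to the population.

## 3 Leakage in the overlap estimator

Put $U=H-\ell(Z)-2\tau V$. The residuals $V$ and $U$ multiply the outcome and propensity errors in the score. For $R\in\{V,U\}$ define
$$a_s^R(z)=\mathbb E[R\,\mathbf 1\{L=s\}\mid Z=z],\qquad I_R=\sum_s\frac{\|a_s^R\|^2}{\pi_s},\qquad A^R=\frac1N\sum_i\frac{a^R_{L_i}}{\pi_{L_i}} .\tag{5}$$
The function $A^R$ is the part of the held-out residual imbalance that the stratum counts reveal. The index $I_R$ equals $N\,\mathbb E\|A^R\|^2$.

**Theorem 1 (Worst-case bias under stratification).** Use balanced random allocation. Fix the law of $(H,G,Z)$, with $\mathbb EH^2<\infty$ and $J>0$. Let the labels vary with $N$ subject to $N\min_s\pi_s/\log N\to\infty$.

*(i) Expansion.* Under (3), with $\omega_N=r_\ell\sqrt{I_V}+r_p\sqrt{I_U}$,
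$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_i\varphi_i-\frac{\sqrt N}{KJ}\sum_k\big\{\langle A^V,\hat\ell_k-\ell\rangle+\langle A^U,\hat p_k-p\rangle\big\}+o_p(1+\omega_N).\tag{6}$$
The middle term is $O_p(\omega_N)$. The sample variance of the fitted influence values converges to $\mathbb E\varphi^2$.

*(ii) Attainment.* Suppose $I_V\to\infty$. For every sequence $\epsilon_N\to0$ there are learners with $\hat p_k=p$ and $r_\ell\le\epsilon_N$ such that
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_i\varphi_i-\{1+o_p(1)\}\frac{\epsilon_N\sqrt{I_V}}{J}+o_p(1).$$
No learners with these errors give an asymptotically larger middle term in (6).

*(iii) Exact criterion.* Suppose also that $H$ is bounded and $p$ is bounded away from zero and one. Then (4) holds for all learners satisfying (3) if and only if $I_V=O(1)$ and $I_U=O(\sqrt N)$.

The standard error does not respond to the bias. If $\mathbb E\varphi^2>0$ and $\epsilon_N\sqrt{I_V}\to\infty$ in part (ii), nominal intervals have limiting coverage zero. Table 1 evaluates the indices for three kinds of label.

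**Table 1. Stratification variables under the conditions of Theorem 1**

| Label | Indices | Status of (4) under (3) |
|---|---|---|
| Any function of $Z$ | $I_V=I_U=0$ | Holds |
| $\Pr(L=s\mid Z)\le C\pi_s$ for all $s$ | $I_R\le C\,\mathbb ER^2$ | Holds |
| $G$ crossed with $m$ cells of $Z$, with $p$ bounded away from 0 and 1 | $I_V\asymp m$ | Fails for some learners if $m\to\infty$ |

*Notes:* The second row includes $L=G$. It also includes bins of $(G,H)$ when their law given $Z$ has a bounded density relative to their marginal law.

Thus two harmless stratifications can be harmful in combination. The failure does not require an adversarial learner.

**Example 1 (Cell means).** Let $Z$ be uniform on $[0,1]$, $G$ a fair coin and $\varepsilon$ standard normal, all independent. Let $H=\tau G+\varepsilon$ with $\tau\ne0$. Divide $[0,1]$ into $m$ equal cells, where $m\to\infty$ and $m\log N/N\to0$. Fit $p$ by the training share of treated banks and $\ell$ by training cell means. These learners satisfy (3). With balanced random folds stratified on group and cell,
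$$\hat\tau-\tau=\frac1N\sum_i\varphi_i-\{1+o_p(1)\}\frac{\tau m}{N}+o_p(N^{-1/2}).\tag{7}$$
Coverage tends to zero if $m/\sqrt N\to\infty$. With folds stratified on group alone, the same learners give valid intervals.

## 4 Lower bounds for all estimators

### 4.1 The minimax rate

Theorem 1 leaves open whether a different use of the same fits could remove the bias. Fix $2\le S\le N$, bounds $\epsilon_p,\epsilon_\ell\in(0,1]$ and an allocation rule. Let $\mathcal C$ contain all pairs of a law and $K$ learners such that
$$|H|\le1,\quad Z\in[0,1],\quad J\ge\tfrac1{16},\quad |\hat\ell_k|\le1,\quad r_p\le\epsilon_p,\quad r_\ell\le\epsilon_\ell .$$
The last three conditions must hold for every training sample.

An estimator $\tilde\tau$ is any measurable function of the records, the folds and the $2K$ fitted functions. It may depend on $S,\epsilon_p,\epsilon_\ell$, but it cannot call the learners again. Define
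$$\mathcal R=\inf_{\tilde\tau}\sup_{\mathcal C}\mathbb E|\tilde\tau-\tau|,\qquad \Psi=N^{-1/2}+\epsilon_p(\epsilon_p+\epsilon_\ell)+\min\{\epsilon_p,(\epsilon_p+\epsilon_\ell)\sqrt{S/N}\}.$$
Constants implicit in $\lesssim$ and $\gtrsim$ depend only on $K$ and $b_0$.

**Theorem 2 (Minimax rate with stratified folds).**

*(i) Upper bound.* For every stratified allocation, $\mathcal R\lesssim\Psi$.

*(ii) Lower bound.* We have $\mathcal R\gtrsim\Psi$ in each of the following cases:

- (a) the allocation is any stratified allocation and $S\le\sqrt N$;
- (b) the allocation is cyclic and $K\ge3$;
- (c) the allocation is balanced random and $\epsilon_\ell\le\sqrt{S/N}$.

The lower bound uses only labels that refine the two treatment groups.

The upper bound is attained by a truncated version of (2), either with the supplied outcome fits or with those fits set to zero. So the only improvement in order available after fitting is to discard the outcome regression.

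The lower bound compares two experiments. In the first, each learner makes errors that look like independent noise given the observed stratum counts, yet are correlated with the unobserved stratum probabilities. In the second, the fits ignore the data and the population has a different $\tau$. An estimator might try to expose the first experiment by comparing the $K$ fits. We arrange their errors in a telescoping sequence, so that the leakage falls entirely on banks for which all fits agree.

### 4.2 The admissible number of strata

**Corollary 1 (Root-$N$ estimation).** Let $S$, $\epsilon_p$ and $\epsilon_\ell$ depend on $N$.

*(i) Any stratified allocation.* If $S$ is bounded, then $\mathcal R=O(N^{-1/2})$ for all error bounds satisfying (3). If $S\to\infty$, there are error bounds satisfying (3) for which $\sqrt N\,\mathcal R\to\infty$.

*(ii) Balanced random allocation, or cyclic allocation with $K\ge3$.* Here $\mathcal R=O(N^{-1/2})$ if and only if $\Psi=O(N^{-1/2})$. In particular, if $\epsilon_p=\epsilon_\ell=N^{-a}$ with $1/4\le a<1/2$, the condition is $S=O(N^{2a})$.

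Part (i) gives the exact scope for extending the root-$N$ guarantee of HMS, uniformly over labels and under its own rate conditions. Two strata can be replaced by any bounded number, and by no diverging number. Part (ii) gives the additional accuracy needed to support finer strata.

### 4.3 Scope of the bounds

Theorem 2 is a worst case over labels and learners. Table 1 shows that knowledge of the label can remove the loss. Drawing new folds stratified on $G$ alone and refitting also removes it. The results do not question the HMS banking estimates, which use two strata.

One region remains unresolved. For balanced random allocation with both $S>\sqrt N$ and $\epsilon_\ell>\sqrt{S/N}$, we determine whether root-$N$ estimation is possible, but not the exact slower rate. For allocations other than those in cases (b) and (c), the lower bound beyond $S=\sqrt N$ is only the one inherited from $S=\sqrt N$.

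## 5 Conclusion

Stratifying folds passes held-out information to the learners. In the worst case over labels, the resulting error is the nuisance error multiplied by $\sqrt{S/N}$, capped at the propensity error. In the cases of Theorem 2, no subsequent use of the fits reduces its order. For a given label, the indices in (5) determine the effect on the standard estimator. In applications, stratification on treatment alone or on the conditioning covariates alone is safe under our conditions. Crossing the two into many cells requires more accurate learners than the product-rate condition provides.

---

# Supplementary material

Write $P_s$ for expectation given $L=s$ and $e_{sk}=n_{sk}-N_s/K$. Let $\mathcal F_k$ contain all labels, the folds, the seeds and the records outside fold $k$. Given $\mathcal F_k$, the fits for fold $k$ are fixed, and its records are independent with laws $P_{L_i}$.

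We also use the following identity, valid for square-integrable functions $a,b$ of $Z$:
$$\mathbb E[(G-a)(H-b)]=J\tau+\langle a-p,b-\ell\rangle,\qquad \mathbb E(G-a)^2=J+\|a-p\|^2.\tag{S1}$$

## S1 Proofs for the overlap estimator

### S1.1 Proof of Theorem 1

*Preliminary bounds.* Chernoff's inequality and a union bound give $\max_s|N_s/(N\pi_s)-1|=o_p(1)$. Hence $\Lambda=\max_{s,k}n_{sk}/(N\pi_s)=O_p(1)$.

Suppress the superscript $R$. Since $\sum_sa_s=\mathbb E[R\mid Z]=0$, the function $A$ is an average of centred i.i.d. terms, and $\mathbb E\|A\|^2=I/N$. Also $\|a_s\|^2\le\mathbb E[R^2\mathbf 1\{L=s\}]$, so $I\le\mathbb ER^2/\min_s\pi_s=o(N)$.

Given the labels, the $e_{sk}$ are centred, bounded by one and independent across $s$. Therefore $\Delta_k=\sum_se_{sk}a_s/(N\pi_s)$ satisfies
$$\mathbb E\|\Delta_k\|^2\le\sum_s\frac{\|a_s\|^2}{(N\pi_s)^2}=o(I/N).\tag{S2}$$

*Part (i).* Put $\delta_p=\hat p_k-p$, $\delta_\ell=\hat\ell_k-\ell$ and $\hat J=N^{-1}\sum_iv_i^2$. Expanding (2) gives
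$$\hat J(\hat\tau-\tau)=\frac JN\sum_i\varphi_i+\frac1N\sum_if_{k(i)}(H_i,G_i,Z_i),\qquad f_k=-V\delta_\ell-U\delta_p+\delta_p\delta_\ell-\tau\delta_p^2 .$$
We have $\|f_k\|=o_p(1)$. For the term $U\delta_p$, use $|\delta_p|\le1$ and $\|U\delta_p\|^2\le M^2r_p^2+\mathbb E[U^2\mathbf 1\{|U|>M\}]$, and let $M\to\infty$. The other terms are bounded by multiples of $r_p+r_\ell$.

Given $\mathcal F_k$, the contribution of fold $k$ has variance at most $\Lambda\|f_k\|^2/N=o_p(1/N)$. Its conditional mean is $\sum_s(n_{sk}/N)P_sf_k$. The two quadratic terms contribute at most $\Lambda(r_pr_\ell+|\tau|r_p^2)=o_p(N^{-1/2})$. For each linear term,
$$\sum_s\frac{n_{sk}}NP_s(R\delta)=\sum_s\frac{n_{sk}}{N\pi_s}\langle a_s,\delta\rangle=\langle A/K+\Delta_k,\delta\rangle .$$

The average of $\delta_p^2$ over fold $k$, taken with divisor $N$, has conditional mean at most $\Lambda r_p^2$. Thus $\hat J\to J$ in probability. Together with (S2), this proves (6), and Cauchy–Schwarz bounds its middle term.

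Since $I_R=o(N)$, the estimator is consistent. The fitted influence values satisfy $\hat J\hat\varphi_i-J\varphi_i=f_{k(i)}-(\hat\tau-\tau)v_i^2$. By the same conditional mean bound, the right side has empirical $L^2$ norm $o_p(1)$. This proves variance consistency.

*Part (ii).* Suppose $R$ is bounded and $I\to\infty$. Put $Y=a_L/\pi_L$. For any $f\in L^2$,
$$\mathbb E\langle Y,f\rangle^2=\mathbb E\big(\mathbb E[Rf(Z)\mid L]\big)^2\le\|R\|_\infty^2\|f\|^2 .$$
Also $\|Y\|^2\le I/\min_s\pi_s$. For independent copies $Y_1,Y_2$, it follows that
$$\operatorname{Var}(N\|A\|^2)\le N^{-1}\mathbb E\|Y\|^4+2\,\mathbb E\langle Y_1,Y_2\rangle^2\le\frac{I^2}{N\min_s\pi_s}+2\|R\|_\infty^2I=o(I^2).$$
Hence $N\|A\|^2/I\to1$ in probability. Learner $k$ can compute
$$\tilde A_k=\sum_s\frac{K(N_s-n_{sk})}{(K-1)N\pi_s}\,a_s=A-\frac K{K-1}\Delta_k\tag{S3}$$
from its training counts. Take $R=V$ and $\hat\ell_k=\ell+\epsilon_N\tilde A_k/\|\tilde A_k\|$, with $0/0=0$. By (S2), $\langle A,\hat\ell_k-\ell\rangle=\{1+o_p(1)\}\epsilon_N\sqrt{I_V/N}$. Substitution in (6) gives the expansion. Cauchy–Schwarz gives its optimality.

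*Part (iii).* Sufficiency follows from (6), since (3) implies $r_p^2=o_p(N^{-1/2})$. If $I_V\to\infty$ along a subsequence, apply part (ii) with $\epsilon_N=I_V^{-1/2}$.

If $I_U/\sqrt N\to\infty$ along a subsequence, take $\hat\ell_k=\ell$ and $\hat p_k=p+I_U^{-1/2}\tilde A^U_k/\|\tilde A^U_k\|$. The coefficients in (S3) tend to one uniformly, $\sum_sa_s=0$ and $\sum_s|a_s|\le\|U\|_\infty$. Thus $\sup|\tilde A_k^U|=o_p(1)$ and $\sup|\hat p_k-p|=o_p(\sqrt N/I_U)=o_p(1)$. The fit therefore lies in $[0,1]$ with probability tending to one; otherwise replace it by $p$. Condition (3) holds, while the middle term of (6) tends to $-1/J$. ∎

### S1.2 Calculations for Table 1 and Example 1

If $L$ is a function of $Z$, then $a_s^R=0$. The second row follows from
$$(a_s^R)^2\le\Pr(L=s\mid Z)\,\mathbb E[R^2\mathbf 1\{L=s\}\mid Z].$$
In the third row, $a^V_s=\pm p(1-p)$ on the relevant cell and zero elsewhere. With $\bar p_c$ the mean of $p$ on cell $c$,
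$$I_V=\sum_c\frac{\mathbb E[p^2(1-p)^2\mid c]}{\bar p_c(1-\bar p_c)}\asymp m .$$

In Example 1, $J=1/4$, $I_V=m/4$ and $I_U=\tau^2I_V$. The rounding errors sum to $O_p(\sqrt m)$, so $r_p=O_p(N^{-1/2})$ and $r_p\sqrt{I_U}=o_p(1)$.

On each cell, $\hat\ell_k-\ell=\tau\bar V+\bar\varepsilon$, where bars denote training cell means. Training cell sizes equal $\{1+o_p(1)\}(K-1)N/(Km)$ uniformly. Therefore $\bar V=\{1+o_p(1)\}\tilde A_k^V$ uniformly over cells. This gives $r_\ell=O_p(\sqrt{m/N})$ and
$$\langle A^V,\tau\bar V\rangle=\{1+o_p(1)\}\tau m/(4N).$$
Given the groups, covariates and folds, $\langle A^V,\bar\varepsilon\rangle$ is centred with variance $O_p(\|A^V\|^2/N)=o_p(1/N)$. Equation (6) now gives (7).

With $L=G$, the cell means remain consistent and $r_p=O_p(N^{-1/2})$. The second row of Table 1 then applies. ∎

## S2 The upper bound and the first two lower-bound terms

### S2.1 Proof of Theorem 2(i)

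Put $\chi_k^2=\sum_s(n_{sk}/N-\pi_s/K)^2/\pi_s$, summing over strata with $\pi_s>0$. Since $|e_{sk}|\le\min(b_0,N_s)$, we have $e_{sk}^2\le b_0N_s$. Hence $\mathbb E\chi_k^2\le2(b_0+1)S/N$.

Let $f_0$ be a fixed bounded function of a record. Let $g_k$ be uniformly bounded $\mathcal F_k$-measurable functions with $\|g_k\|\le\epsilon$, and let $Pg_k$ denote their population means. Given $\mathcal F_k$, the sum of $g_k/N$ over fold $k$ has variance $O(1/N)$. By Cauchy–Schwarz, its mean is within $\chi_k\epsilon$ of $Pg_k/K$. Therefore
$$\mathbb E\Big|\frac1N\sum_i(f_0+g_{k(i)})_i-Pf_0\Big|\lesssim N^{-1/2}+\mathbb E\max_k|Pg_k|+\epsilon\sqrt{S/N}.\tag{S4}$$

Apply (S4) and (S1) to the numerator $\hat\nu$ and denominator $\hat J$ of (2), each divided by $N$. Both have mean absolute error of order at most $N^{-1/2}+(\epsilon_p+\epsilon_\ell)(\epsilon_p+\sqrt{S/N})$.

With $\hat\ell_k$ replaced by zero, take $f_0=VH$ and $g_k=(p-\hat p_k)H$ in the numerator. Both errors are then of order at most $N^{-1/2}+\epsilon_p$.

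Finally, $|\tau|\le4$, so
$$\big|\hat\nu/\max(\hat J,\tfrac1{16})-\tau\big|\le16|\hat\nu-J\tau|+64|\hat J-J|.$$
Use whichever of the two estimators has the smaller bound. ∎

### S2.2 Testing and random coding

Suppose two priors on $\mathcal C$ place their values of $\tau$ on opposite sides of an interval of length $\Delta$. Suppose the induced laws of the estimator's inputs are within $1/2$ in total variation (TV). Thresholding an estimator at the midpoint gives a test whose two error probabilities sum to at least $1/2$. Hence
$$\mathcal R\ge\Delta/8.\tag{S5}$$
We also use Pinsker's inequality, and the fact that the Kullback–Leibler (KL) divergence between signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$.

**Lemma S1 (Random coding).** Let $y_1,\dots,y_N$ be random elements of a finite set $\mathcal Y$ of types. Let $x$ be a random map on $\mathcal Y$ whose level sets have nonrandom sizes, and let $\mathcal D$ be any further data.

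Independently, colour $M|\mathcal Y|$ equal subintervals of $[0,1]$ uniformly at random, giving $M$ intervals to each type. Draw $Z_i$ uniformly from the intervals of colour $y_i$. Let $\bar x(z)$ be the value of $x$ at the colour of $z$.

Then, up to TV distance $N^2/M$, the law of $(\mathcal D,Z_1,\dots,Z_N,\bar x)$ is obtained from that of $(\mathcal D,x(y_1),\dots,x(y_N))$ by a kernel depending only on $M$ and the level-set sizes.

*Proof.* Condition on $\mathcal D$, the types and $x$. Two banks share an interval with probability at most $N^2/M$. Given that none do, the joint law of $\bar x$ and the $N$ occupied intervals is invariant under permutations of the intervals. These permutations act transitively on configurations with the prescribed level-set sizes and values $x(y_i)$. The conditional law is therefore uniform on those configurations. Positions within intervals are independent and uniform. ∎

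### S2.3 The parametric and product terms

These bounds hold for every allocation. Use $L=G$ and the constant fits $\hat p_k=1/2$, $\hat\ell_k=0$.

First let $G$ be a fair coin, let $H=\pm1$ have conditional mean $(2G-1)\vartheta$, and let $Z$ be independent of both. The fits are exact and $\tau=2\vartheta$. Comparing $\vartheta=0$ with $\vartheta=N^{-1/2}/4$ gives $\mathcal R\gtrsim N^{-1/2}$.

Next put $\alpha=\epsilon_p/4$ and $\beta=\epsilon_\ell/4$. Given a fair sign $v$, let
$$\Pr(2G-1=g,\ H=h\mid v)=\tfrac14(1+\alpha gv+\beta hv-gh/2),\qquad g,h=\pm1.$$
Apply Lemma S1 with two types and $x$ constant. Under one prior the type is $v$, and $\tau=-(1+2\alpha\beta)/(1-\alpha^2)$. Under the other the type is an independent fair sign, and $\tau=-1$. Both priors lie in $\mathcal C$, and their mixtures are within $2N^2/M$. Taking $M$ large gives
$$\mathcal R\gtrsim N^{-1/2}+\epsilon_p(\epsilon_p+\epsilon_\ell).\tag{S6}$$

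## S3 Proof of the stratification lower bound

We choose small constants $\kappa>0$ and $a_0\le1/4$, depending only on $K$ and $b_0$. If $a_0S<K$, the last term of $\Psi$ is $O(N^{-1/2})$ and (S6) suffices.

Otherwise let $m$ be the largest multiple of $K$ not exceeding $a_0S$. Then $m\asymp S$ and $2m+2\le S$. Set
$$(q,\eta)=\big(1,\ \kappa\sqrt{m/N}\big)\ \text{ in cases (a), (b)},\qquad (q,\eta)=\big(4\kappa^2m/N,\ \tfrac12\big)\ \text{ in case (c)}.$$
In all cases $q\le1$, $\eta\le1/2$ and $Nq\eta^2=\kappa^2m$.

### S3.1 Outcomes, groups and labels

For an integer $n\ge2$, put $f(t)=(2/n)\sin^2(\pi t/n)$ for $0\le t\le n$, and zero elsewhere. This is a probability function with mean $n/2$. Summing over nonzero denominators,
$$\sum_t\frac{\{f(t)-f(t-1)\}^2}{f(t)+f(t-1)}\le2\sum_t\big\{\sqrt{f(t)}-\sqrt{f(t-1)}\big\}^2\le\frac{4\pi^2}{n^2}.\tag{S7}$$

A bank is *active* with probability $q$. An active bank draws a level $T$ from $f$. An inactive bank draws it from $\{f(t)+f(t-1)\}/2$. Each bank also draws an independent fair coin $F\in\{0,1\}$. We use two versions of $(G,H)$ given $T=t$.

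- *Version I.* Set $G=F$ and $H=t/(2n)\pm1/2$, with an independent fair sign. Put $p_t=1/2$ and $\ell_t=t/(2n)$.
- *Version II.* If $F=1$, set $(G,H)=(1,0)$. If $F=0$, let $H$ be a fair sign and $\Pr(G=1\mid H)=1/4+H/4+t/(2n)$. Put $p_t=5/8+t/(4n)$ and $\ell_t=0$.

In both versions,
$$\mathbb E[G\mid T]=p_T,\qquad \mathbb E[H\mid T,F]=\ell_T,\qquad g(t):=\mathbb E[(1-F)(G-p_t)\mid T=t]=-\frac{1-p_t}2.\tag{S8}$$

The prior draws i.i.d. variables $\sigma_1,\dots,\sigma_m\in[-1,1]$, specified below. Call an active bank with $F=1$ *marked*. It independently draws a pair $(\Gamma,B)$, where $\Gamma$ is uniform on $\{1,\dots,m\}$ and
$$\Pr(B=\pm1\mid\Gamma=c)=(1\pm\eta\sigma_c)/2.\tag{S9}$$
Its label is $(\Gamma,B)$. Every unmarked bank has label $G$.

Order the labels $(1,+),(1,-),(2,+),\dots$, with the two unmarked labels last. Marked banks are treated, so the label determines $G$.

Let $\mathcal D$ contain the activity status and $(T,F,G,H,L)$ of every bank, together with the folds. Let $N_{c\pm}$ be the marked stratum counts. Given $\mathcal D$, the $\sigma_c$ are independent. The posterior of $\sigma_c$ is proportional to its prior times
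$$(1+\eta\sigma_c)^{N_{c+}}(1-\eta\sigma_c)^{N_{c-}}.\tag{S10}$$

### S3.2 Signs that look like noise

Give each $c$ an *owner* $d(c)\in\{1,\dots,K\}$, with $m/K$ indices per owner. For signs $\xi_1,\dots,\xi_m$, write
$$\bar\rho_k=\frac Km\sum_{c:\,d(c)=k}\sigma_c\xi_c .$$

**Lemma S2 (Undetectable signs).** For small $\kappa$ and $a_0$, one can choose the prior of $\sigma$, a constant $\rho\in(0,1/2]$, and functions $h_c(\sigma_c,\mathcal D)\in[-1/2,1/2]$ with the following properties. Given $(\sigma,\mathcal D)$, draw independent signs $\xi_c$ with means $h_c$.

1. The vector $\xi$ is uniform on $\{\pm1\}^m$ and independent of $\mathcal D$.
2. For each $k$, $\mathbb E(\bar\rho_k-\rho)^2\le C/m$.
3. In cases (b) and (c), learner $d(c)$ can compute $h_c$ from $\sigma_c$ and its training counts. In case (a), it can compute a substitute that changes the law of $(\sigma,\mathcal D,\xi)$ by at most $C\kappa$ in TV.

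The constant $C$ depends only on $K$ and $b_0$. The constant $\rho$ depends only on $K$ and $\kappa$.

*Proof.* By conditional independence of the $\sigma_c$, property 1 follows once $\mathbb E[h_c\mid\mathcal D]=0$.

For property 2, put $\lambda=Nq/(2m)=\kappa^2/(2\eta^2)$. Let $\mathbb E^*$ refer to the model in which, given $\sigma$, the $N_{c\pm}$ are independent Poisson variables with means $\lambda(1\pm\eta\sigma_c)/2$. The posterior (S10) is the same in this model.

The likelihood ratio of the true marked counts to the Poisson counts is
$$\frac{\Pr\{\mathrm{Poisson}(N-Nq/2)=N-\sum_c(N_{c+}+N_{c-})\}}{\Pr\{\mathrm{Poisson}(N)=N\}}.$$
Since $q\le1$, Stirling's formula bounds it by an absolute constant. Below, $h_c$ depends on $\mathcal D$ only through the marked counts and, in case (c), their independent allocation to folds. It therefore suffices to show that $\mathbb E^*[\sigma_c\xi_c]=\rho$ and $\operatorname{Var}^*(\bar\rho_k)\le C/m$.

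*Cases (a) and (b): the common construction.* Let $\sigma_c$ be a fair sign. By (S10), its posterior mean is
$$\mu_c=\tanh\{(N_{c+}-N_{c-})\operatorname{artanh}\eta\}.$$
Since $\operatorname{artanh}\eta\le2\eta$, we have $\mathbb E^*\mu_c^2\le4\eta^2(\lambda+\lambda^2\eta^2)\le3\kappa^2$.

We shall choose an indicator $\iota_c$, a function of the marked counts, with $\mathbb E^*\iota_c\ge(2K)^{-3}$. Require $3\kappa^2\le(2K)^{-3}/2$ and set
$$\rho=\frac{(2K)^{-3}}8,\qquad \theta_c=\frac{\rho}{\mathbb E^*[\iota_c(1-\mu_c^2)]}\le\frac14,\qquad h_c=\theta_c\,\iota_c\,(\sigma_c-\mu_c).$$
Then $\mathbb E[h_c\mid\mathcal D]=0$ and $\mathbb E^*[\sigma_c\xi_c]=\rho$.

*Case (a).* Take $\iota_c=1$. The products $\sigma_c\xi_c$ are independent in the Poisson model, which proves property 2.

The learner replaces each $N_{c\pm}$ by $K/(K-1)$ times its training count. This changes each count by at most $2b_0$, and changes $h_c$ by at most $2b_0\eta$. The resulting KL divergence is at most $Cm\eta^2=C\kappa^2m^2/N\le C\kappa^2$, because $m\le\sqrt N$. Pinsker's inequality gives property 3.

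*Case (b).* Fold $k$ holds the list positions congruent to $k$ modulo $K$. Call an integer $u\ge0$ *good for $k$* if $u\not\equiv k-1,k\pmod K$. A good residue exists because $K\ge3$.

The number of training banks among the first $u$ positions increases with $u$, except from $u-1$ to $u$ when $u\equiv k$. From this number, learner $k$ can therefore tell whether $u$ is good, and recover $u$ if it is.

The strata $(c,+)$ and $(c,-)$ have three boundaries in the list. The learner observes the number of training banks before each. Let $\iota_c=1$ if all three are good for $d(c)$, ignoring the known first boundary when $c=1$. The learner knows $\iota_c$, and knows $N_{c\pm}$ when $\iota_c=1$. This gives property 3.

Here $\lambda\ge1/(2a_0)$. For small $a_0$, a Poisson variable with mean at least $\lambda/4$ takes each residue modulo $K$ with probability at least $1/(2K)$. Successive conditioning gives $\mathbb E^*\iota_c\ge(2K)^{-3}$.

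In the Poisson model, the residue of the first boundary of pair $c$ follows a random walk on the integers modulo $K$. Each step is uniform with probability at least $1/2$. The product $\sigma_c\xi_c$ depends on earlier pairs only through this residue. Hence
$$|\operatorname{Cov}^*(\sigma_c\xi_c,\sigma_{c'}\xi_{c'})|\le C2^{-|c-c'|},$$
which proves property 2.

*Case (c).* Let $\sigma_c$ be uniform on $\{-1,-\frac13,\frac13,1\}$. Let $\psi$ take the values $\frac16(1,-3,3,-1)$ at these points. Then $\mathbb E[\psi(\sigma_c)\sigma_c^i]=0$ for $i=0,1,2$, and $\mathbb E[\psi(\sigma_c)\sigma_c^3]=-2/27$.

Let $\iota_c$ indicate that learner $d(c)$ has no training bank in either stratum of pair $c$. Set $h_c=\iota_c\psi(\sigma_c)$, so property 3 holds.

A stratum with two or more banks meets at least two folds. Thus $\iota_c=1$ implies $N_{c\pm}\le1$. In that event (S10) is a polynomial of degree at most two, so $\mathbb E[h_c\mid\mathcal D]=0$.

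A lone bank falls in fold $d(c)$ with probability $1/K$. Therefore
$$\mathbb E^*[\iota_c\mid\sigma_c]=e^{-\lambda}\Big\{1+\frac\lambda K+\frac{\lambda^2(1-\eta^2\sigma_c^2)}{4K^2}\Big\},\qquad \mathbb E^*[\sigma_c\xi_c]=\frac{e^{-\lambda}\lambda^2\eta^2}{54K^2}=:\rho .$$
Here $\lambda=2\kappa^2$ and $\eta=1/2$, so $\rho$ is a positive constant. The products are independent in the Poisson model, which proves property 2. ∎

### S3.3 The two experiments

Each active bank will carry a pair $(D,B')\in\{1,\dots,K\}\times\{\pm1\}$. Define
$$j=D-1+\mathbf 1\{B'=1\}\in\{0,\dots,K\},\qquad X=KT+j,$$
with $j=0$ for inactive banks. In both experiments, fit $k$ reports $(p_{t'},\ell_{t'})$, where
$$t'=T+\mathbf 1\{j\ge k\}=\lfloor(X+K-k)/K\rfloor.\tag{S11}$$
Thus all fits are functions of $X$.

Use Lemma S1 with active types $(c,b,t)$, $1\le t<n$, and inactive types $(\ast,t)$, $1\le t\le n$. The map is
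$$x(c,b,t)=Kt+d(c)-1+\mathbf 1\{b\xi_c=1\},\qquad x(\ast,t)=Kt .$$
Its level-set sizes do not depend on $\xi$. The fitted functions are given by (S11), with $\bar x(z)$ in place of $X$.

*Experiment 1.* Every active bank draws $(\Gamma,B)$ from (S9), although only marked banks report it. Its type is $(\Gamma,B,T)$, and $(D,B')=(d(\Gamma),B\xi_\Gamma)$. An inactive bank has type $(\ast,T)$. The population depends only on $\sigma$ and the colouring, and its nuisance functions are $(p_T,\ell_T)$.

The sign $\xi_c$ is drawn by learner $d(c)$, as in Lemma S2. This respects Assumption 3. On type $(c,b,t)$, the indicator in (S11) equals one if $k<d(c)$ and zero if $k>d(c)$. It involves $\xi_c$ only when $k=d(c)$.

*Experiment 0.* The prior draws $\xi$ uniformly and independently of $\sigma$, and the learners ignore the data. A marked bank again has $(D,B')=(d(\Gamma),B\xi_\Gamma)$. So its $D$ is uniform and $\mathbb E[B'\mid D=k]=\eta\bar\rho_k$.

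An unmarked active bank independently draws $D$ uniformly and $B'$ with
$$\mathbb E[B'\mid D=k]=\eta(\bar\rho_k+\rho)\in[-\tfrac34,\tfrac34].$$
Each bank's type is then drawn uniformly from those with $x$-value $X$. Conditioning on $Z$ is therefore equivalent to conditioning on $X$.

*The mixtures are close.* By Lemma S1, it suffices to compare the laws of $\mathcal D$, $\xi$ and the pairs $(D,B')$ of unmarked active banks. These determine every $X_i$. By property 3 of Lemma S2, we may use the exact means $h_c$ in Experiment 1 at a cost of $C\kappa$.

Given $(\sigma,\mathcal D,\xi)$, the unmarked pairs are i.i.d. in both experiments. They have $D$ uniform and $\mathbb E[B'\mid D=k]=\eta(\rho+u_k)$. In Experiment 1, $u_k=\bar\rho_k-\rho$. In Experiment 0, $u_k=\bar\rho_k$. In both, $\mathbb Eu_k^2\le C/m$.

Replace every $u_k$ by zero. If $N_0$ counts the unmarked active banks, the conditional KL divergence is at most $2N_0\eta^2\sum_ku_k^2$. By Pinsker and Cauchy–Schwarz, the TV cost is at most
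$$C\eta\,(\mathbb EN_0)^{1/2}\Big(\sum_k\mathbb Eu_k^2\Big)^{1/2}\le C\eta\sqrt{Nq/m}=C\kappa .$$

After this replacement the two experiments coincide. The law of $\mathcal D$ is the same, $\xi$ is uniform and independent of $\mathcal D$, and the unmarked pairs have a fixed law. The original mixtures are thus within $C\kappa+2N^2/M$, where $C$ does not depend on $\kappa$. Fix $\kappa$ and $M$ so that this is at most $1/2$.

### S3.4 Nuisance errors and separation

Fix any population in Experiment 0, with nuisance functions $p^0,\ell^0$ and residual variance $J^0$. Put $\gamma=\eta\rho/(2K)$.

Relative to marked banks, unmarked active banks move probability $\gamma$ from $j=k-1$ to $j=k$, for each $k$. These moves telescope. If $w_j$ is the law of $j$ for marked banks, its law for unmarked active banks is
$$w_j+\gamma\big(\mathbf 1\{j=K\}-\mathbf 1\{j=0\}\big).\tag{S12}$$
Under either law, $j=0$ and $j=K$ each have probability at least $1/(8K)$. Therefore
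$$\Pr(X=Kt)\ge\frac{f(t)+f(t-1)}{8K}.\tag{S13}$$

Put $R=G-p_T$. Given activity and $F$, the variable $j$ is independent of $(T,G,H)$. By (S8) and (S12), $\mathbb E[R\mid X]=0$ unless $K$ divides $X$, and
$$\mathbb E[R\,\mathbf 1\{X=Kt\}]=q\gamma\{f(t-1)g(t-1)-f(t)g(t)\}.$$
We have $|g|\le1$ and $|g(t)-g(t-1)|\le1/n$. Combining this with (S7) and (S13) gives
$$\|\mathbb E[R\mid X]\|\le Cq\gamma/n.\tag{S14}$$
Similarly,
$$\mathbb E[R\,\mathbf 1\{j=K\}]=q\gamma\sum_tf(t)g(t)=\begin{cases}-q\gamma/4&\text{in Version I},\\-q\gamma/8&\text{in Version II}.\end{cases}\tag{S15}$$

Each fit differs from $(p_T,\ell_T)$ by at most $1/n$ on active banks, and not at all on inactive banks. This bounds the errors in Experiment 1 for every $\xi$.

In Experiment 0, $p^0=\mathbb E[p_T\mid X]+\mathbb E[R\mid X]$ and $\ell^0=\mathbb E[\ell_T\mid X]$. Jensen's inequality and (S14) bound the errors there. Writing $e=\sqrt q/n$ and $\zeta=\sqrt q\,\gamma$, both experiments satisfy
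$$\text{Version I: } r_\ell\le e,\ \ r_p\le C\zeta e;\qquad\quad \text{Version II: } r_\ell=0,\ \ r_p\le Ce.\tag{S16}$$
Note that $q\gamma/n=\zeta e$, and that $\zeta=\{\rho\kappa/(2K)\}\sqrt{m/N}\asymp\sqrt{S/N}$. Below, $n_0$ is a large constant.

*Version I.* Experiment 1 has $\tau=0$ and $J=1/4$. In Experiment 0, fit $K$ is $\hat\ell_K=\ell_T+\mathbf 1\{j=K\}/(2n)$. By (S15),
$$\mathbb E[(G-\tfrac12)(H-\hat\ell_K)]=\frac{q\gamma}{8n}=\frac{\zeta e}8 .$$
By (S1) and (S16), this differs from $J^0\tau$ by at most $C\zeta e^2$. For $n\ge n_0$, we obtain $J^0\ge1/16$ and $\tau\ge\zeta e/4$.

*Version II.* In both experiments $\ell=0$, so $J\tau=\mathbb E[GH]=1/8$. Experiment 1 has residual variance $J^1=\mathbb ER^2\ge7/64$, which does not depend on $\sigma$.

In Experiment 0, $\hat p_K=p_T+\mathbf 1\{j=K\}/(4n)$. By (S1), (S15) and (S16),
$$J^0+Ce^2\ \ge\ \mathbb E(G-\hat p_K)^2\ \ge\ J^1+\frac{\zeta e}{16}.$$
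If $e\le\zeta/n_0$, then $J^0-J^1\ge\zeta e/32$. Both variances are at most $1/4$, so $\tau$ is smaller in Experiment 0 by at least $\zeta e/16$.

### S3.5 Completion of Theorem 2(ii)

By choosing $n\ge n_0$, we can make $e$ any value in $(0,\sqrt q/n_0]$, up to a factor of two.

In Version I, take $e\asymp\min\{\epsilon_\ell,\epsilon_p/\zeta,\sqrt q\}$ with a small enough constant. By (S16), both priors lie in $\mathcal C$. In cases (a) and (b), $\sqrt q=1\ge\epsilon_\ell$. In case (c), $\sqrt q\asymp\sqrt{S/N}\ge\epsilon_\ell$. Thus (S5) gives
$$\mathcal R\gtrsim\min\{\epsilon_p,\ \epsilon_\ell\sqrt{S/N}\}.$$

In Version II, take $e\asymp\min\{\epsilon_p,\zeta\}$ with a small enough constant. This gives $\mathcal R\gtrsim\zeta\min\{\epsilon_p,\zeta\}$. If $\epsilon_p>\zeta$, then (S6) gives $\mathcal R\gtrsim\epsilon_p^2\ge\epsilon_p\zeta$. In either event,
$$\mathcal R\gtrsim\epsilon_p\sqrt{S/N}.$$

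The last term of $\Psi$ is at most the sum of the two displayed bounds. Together with (S6), this proves $\mathcal R\gtrsim\Psi$. ∎

## S4 Proof of Corollary 1

Reducing $S$, $\epsilon_p$ or $\epsilon_\ell$ shrinks $\mathcal C$, since labels may go unused. Lower bounds for smaller values therefore remain valid.

*Part (i).* For bounded $S$, apply Theorem 2(i). If $S\to\infty$, put $S'=\min\{S,\lfloor\sqrt N\rfloor\}$ and take
$$\epsilon_\ell=S'^{-1/3},\qquad \epsilon_p=S'^{1/6}N^{-1/2}.$$
These satisfy (3), and case (a) gives $\sqrt N\,\mathcal R\gtrsim S'^{1/6}\to\infty$.

*Part (ii).* Sufficiency is Theorem 2(i). For cyclic allocation, necessity is case (b).

For balanced random allocation, suppose $\sqrt N\,\Psi\to\infty$ along a subsequence. By (S6), we may assume that the last term of $\Psi$ is responsible. Pass to a further subsequence on which $S/\sqrt N$ is bounded or diverges.

If it is bounded, case (a) with $S'$ strata gives $\mathcal R\gtrsim\Psi$, up to a constant depending on that bound. If it diverges, apply case (c) with $\epsilon_\ell$ replaced by $\min\{\epsilon_\ell,\sqrt{S/N}\}$. This yields
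$$\mathcal R\gtrsim\min\{\epsilon_p,\ (\epsilon_p+\epsilon_\ell)\sqrt{S/N},\ S/N\}.$$
In both cases $\sqrt N\,\mathcal R\to\infty$. The statement for $\epsilon_p=\epsilon_\ell=N^{-a}$ follows by substitution in $\Psi$. ∎
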